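\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{Shuffle and Discard: A Short Proof of the\\
Ces\`{a}ro Formula for Position Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear model of a transformer with uniform causal attention, the
influence of one token on another is governed by powers of the Ces\`{a}ro
matrix. Chowdhury's account of the ``Lost in the Middle'' effect rests on an
exact alternating-sum formula for these powers. We show that \emph{the formula
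can be read off from a deck of cards}, for every entry, depth and context
length.

Shuffle the deck, discard everything below a marked card, and repeat. The deck
size evolves by the Ces\`{a}ro matrix, and any $m$ cards that include the
marked one survive $H$ rounds with probability $m^{-H}$. Inclusion--exclusion
then gives the formula exactly as stated, with no integral, change of basis or
rearrangement of binomial coefficients. We also give short proofs of the
residual and continuum formulas, and show that the influence profile of $L$
tokens is within Wasserstein distance $L^{-1/2}$ of its continuum limit at
every depth.

The formulas are known, and the contribution is the proof. All results concern
the linear uniform-attention model.
\end{abstract}

\section{Introduction}

Language models often use the two ends of a long prompt better than its middle
\cite{liu}. Chowdhury \cite{chowdhury} studies this effect in a model where
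each layer replaces a token by the average of the tokens up to it, mixed with a
residual copy of the token itself. The main theorem of that paper
\cite[Appendix~A]{chowdhury} evaluates all powers of the averaging matrix. Its
continuum counterpart is an influence density with a logarithmic tail at the
start of the prompt and an atom at the end.

The proof in \cite{chowdhury} verifies the formula by induction, using a Beta
integral and three binomial identities. Shorter proofs are available from
summability theory, where the same matrices were diagonalized more than a
century ago. They too proceed by calculation.

In this paper we replace the calculation by a change of viewpoint. We regard a
position as the \emph{size of a set} of cards, and keep track of which cards
remain as well as how many. The only probability to be found is the chance that
one of $m$ shuffled cards lies below the others. The two binomial coefficients
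in the formula enter in the last line, each as a number of choices.

\begin{framed}
\noindent\textbf{Scope.}\quad
We prove the theorem of \cite{chowdhury} at full strength, together with the
residual formula, integral representation and continuum kernels of that paper
(its Eqs.~(1), (2), (5), (6) and Appendices~A--C). No cited result is used in
the proofs. We do \emph{not} address how well the model approximates an actual
transformer. The informal description of the middle of the prompt as
factorially small needs a restriction, given in Section~\ref{sec:ingredients}.
\end{framed}

\section{Literature Review: Powers of the Ces\`{a}ro Matrix}
\label{sec:lit}

\paragraph{Position Bias.}
Wu et al.\ (2025) \cite{wu} showed that iterated causal attention drifts toward
the first token. Herasimchyk et al.\ (2026) \cite{herasimchyk} added
layer-dependent residual mixing. The model of \cite{chowdhury} is the case of
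uniform attention and constant mixing. Duerinckx et al.\ (2026) \cite{dgr}
obtained a U-shaped retrieval profile in a different, nonlinear model with a
positional bias, under a smallness condition.

\paragraph{Summability Theory.}
The powers of the Ces\`{a}ro matrix are the H\"{o}lder means. The formula for
their entries follows from the diagonalization of Hurwitz and Silverman (1917)
\cite{hs} and Hausdorff (1921) \cite{hausdorff}; see Ross \cite[\S3]{ross}. It
also follows by writing the matrix as an average of Euler matrices
\cite[Chapter~XI]{hardy}, or by realizing its transpose as an integral operator
on polynomials \cite[\S6]{ross}. For the first column it amounts to an identity
of Dilcher \cite{dilcher}, which Nica \cite{nica} deduces from an identity of
Sylvester. Section~\ref{sec:compare} compares these routes with ours.

\paragraph{Maxima of Random Vectors.}
The closest probabilistic work concerns coordinatewise dominance among random
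points in a cube, a subject begun by Barndorff-Nielsen and Sobel (1966)
\cite{bns}. The expected number of maximal points obeys a Ces\`{a}ro-type
recurrence in the dimension \cite{bkst} and has well-known expressions as an
integral and as an alternating sum \cite{bdht}. These facts again give the
first column of the formula. Our card game is that model with one coordinate
revealed per round, and the conditioning in Appendix~\ref{app:integral} is
standard in that literature.

\paragraph{Borrowed Tools.}
Inclusion--exclusion for exchangeable events, and its connection with
Hausdorff's moment sequences, is classical \cite[Chapter~VII]{feller}. So is
the symmetrization of an ordered integral used in
Appendix~\ref{app:continuum}. What we offer is the direct argument of
Appendix~\ref{app:deck} for all entries. We have not seen it in print, although
an argument this elementary may exist as folklore.

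\section{The Exact Influence Formulas}
\label{sec:model}

Fix a context length $L\ge1$, a depth $H\ge1$ and a mixing weight
$\alpha\in[0,1]$. With the convention $0^0=1$, put
\[
w_r=\binom Hr\alpha^r(1-\alpha)^{H-r},\qquad 0\le r\le H .
\]
These weights are nonnegative and sum to one.

\subsection{The Discrete Model (A Shrinking Deck)}

The Ces\`{a}ro matrix $M\in\mathbb R^{L\times L}$ has entries $M_{i,j}=1/i$ for
$j\le i$ and $M_{i,j}=0$ for $j>i$. A layer with a residual connection is
$N=(1-\alpha)I+\alpha M$. The main theorem is the following.

\begin{theorem}\label{thm:main}
For $1\le j\le i\le L$,
\begin{equation}\label{eq:main}
(M^H)_{i,j}=\binom{i-1}{j-1}\sum_{m=j}^{i}(-1)^{m-j}\binom{i-j}{m-j}
\left(\frac1m\right)^{H},
\end{equation}
and $(M^H)_{i,j}=0$ for $j>i$.
\end{theorem}

In the card game, \eqref{eq:main} is the probability that exactly $j$ of $i$
cards survive. The first binomial coefficient chooses the survivors, and the
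alternating sum excludes every other card. A residual connection is a chance to
skip a round.

\begin{corollary}\label{cor:residual}
For $1\le j\le i\le L$,
\begin{align}
(N^H)_{i,j}
&=(1-\alpha)^H\delta_{i,j}+\sum_{r=1}^H w_r\binom{i-1}{j-1}
\sum_{m=j}^{i}(-1)^{m-j}\binom{i-j}{m-j}\frac1{m^r}
\label{eq:res1}\\
&=\binom{i-1}{j-1}\sum_{m=j}^{i}(-1)^{m-j}\binom{i-j}{m-j}
\left(1-\alpha+\frac{\alpha}{m}\right)^{H}.
\label{eq:res2}
\end{align}
\end{corollary}

Both statements are proved in Appendix~\ref{app:deck}.

\subsection{The Continuous Model (The Surviving Fraction)}

For a bounded measurable function $h$ on $(0,1]$, define
\[
(\cM h)(y)=\frac1y\int_0^y h(x)\,dx,\qquad
\cN h=(1-\alpha)h+\alpha\,\cM h .
\]

\begin{theorem}\label{thm:continuum}
For every such $h$ and every $y\in(0,1]$,
\begin{align}
(\cM^Hh)(y)&=\int_0^yK_H(y,x)\,h(x)\,dx,\qquad
K_H(y,x)=\frac{1}{y\,(H-1)!}\left(\ln\frac yx\right)^{H-1},
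\label{eq:kernel}\\
(\cN^Hh)(y)&=(1-\alpha)^Hh(y)+\sum_{r=1}^Hw_r\int_0^yK_r(y,x)\,h(x)\,dx .
\label{eq:reskernel}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:continuum}. The influence density on the
final token, without residuals, is $\rho_H(x)=K_H(1,x)$. It describes the
fraction of a large deck that survives $H$ rounds, as the next statement makes
precise.

\begin{proposition}\label{prop:limit}
For $1\le j\le i\le L$,
\begin{equation}\label{eq:integral}
(M^H)_{i,j}=\binom{i-1}{j-1}\int_0^1x^{j-1}(1-x)^{i-j}\rho_H(x)\,dx .
\end{equation}
Moreover, for every $1$-Lipschitz function $h$ on $[0,1]$,
\begin{equation}\label{eq:limit}
\Bigl|\sum_{j=1}^L(N^H)_{L,j}\,h(j/L)-(\cN^Hh)(1)\Bigr|\le\frac1{\sqrt L}.
\end{equation}
\end{proposition}

Equation~\eqref{eq:integral} is the representation in
\cite[Appendix~B]{chowdhury}. Inequality~\eqref{eq:limit} bounds the
$1$-Wasserstein distance between the discrete and continuous profiles,
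uniformly in $H$ and $\alpha$. It justifies the limit $L\to\infty$ of the
profile, which \cite{chowdhury} takes formally. See
Appendix~\ref{app:integral} for the proof.

\section{The Two Ends of the Profile}
\label{sec:ingredients}

Setting $y=1$ in Theorem~\ref{thm:continuum} gives the two densities of
\cite{chowdhury}. In describing their shapes we assume $H\ge2$.

\subsection{The Left End: Causal Averaging (The Primacy Tail)}

For $\alpha=1$ the profile is
\begin{equation}
\rho_H(x)=\frac1{(H-1)!}\left(\ln\frac1x\right)^{H-1}.
\end{equation}
It is strictly decreasing and diverges as $x\to0$. It is at most $1/(H-1)!$
exactly when $x\ge1/e$, a range that includes the midpoint of the prompt.

\subsection{The Right End: Skipped Rounds (The Recency Anchor)}

For $0<\alpha<1$ the profile is
\begin{equation}
(1-\alpha)^H\,\delta(1-x)+\sum_{r=1}^H\binom Hr\alpha^r(1-\alpha)^{H-r}
\frac1{(r-1)!}\left(\ln\frac1x\right)^{r-1},
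\end{equation}
where $\delta(1-x)$ is a unit mass at $x=1$. The atom corresponds to skipping
every round. The sum decreases strictly from $+\infty$ to
$w_1=H\alpha(1-\alpha)^{H-1}$, so the atom is the whole right arm of the U.

For fixed $\alpha\in(0,1)$, the lower bound $w_1$ decays only exponentially in
$H$. The order $\mathcal O(1/(H-1)!)$ that \cite{chowdhury} informally assigns
to the middle therefore holds for $\alpha=1$ and $x\ge1/e$, but fails for every
fixed $\alpha\in(0,1)$. This does not affect any of the exact formulas.

\section{Counting vs.\ Calculating: Comparison with Earlier Proofs}
\label{sec:compare}

Table~\ref{tab:compare} lists what each route must establish to reach
\eqref{eq:main} from the definition of $M$. Here
$W_{i,j}=(-1)^{j-1}\binom{i-1}{j-1}$,
$D=\operatorname{diag}(1,\frac12,\dots,\frac1L)$, and $E_u$ is the
lower-triangular Euler matrix with entries
$\binom{i-1}{j-1}u^{j-1}(1-u)^{i-j}$. A \emph{rearrangement} is an identity
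such as $\binom{i-1}{m-1}\binom{m-1}{j-1}=\binom{i-1}{j-1}\binom{i-j}{m-j}$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}p{0.27\textwidth}p{0.68\textwidth}@{}}
\toprule
Route & Steps required\\
\midrule
Induction \cite{chowdhury} &
A Beta integral; an exchange of sums; the hockey-stick identity; two
rearrangements.\\[3pt]
Diagonalization \cite{hs,hausdorff} &
The binomial summations $MW=WD$ and $W^2=I$; multiplying out $WD^HW$; a
rearrangement.\\[3pt]
Polynomials \cite[\S6]{ross} &
Identifying $M^\top$ with $f\mapsto\frac1{1-z}\int_z^1f$; finding its
eigenfunctions; two changes of basis; a rearrangement.\\[3pt]
Euler matrices \cite{hardy} &
The Beta integral $M=\int_0^1E_u\,du$; the law $E_uE_v=E_{uv}$; expanding and
evaluating an $H$-fold integral.\\[3pt]
Path sums (cf.\ \cite{nica}) &
Writing the entry as a complete symmetric polynomial; Sylvester's identity;
simplifying the resulting products.\\
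\midrule
This paper &
A card in a shuffled set is equally likely to be in each place; one product of
indicators is expanded.\\
\bottomrule
\end{tabular}
\caption{\textbf{Routes to Theorem~\ref{thm:main}.}}
\label{tab:compare}
\end{table}

The three summability routes are the shortest earlier proofs we know, and ours
is related to them. Summing the survival probability $1/m$ over sets of $m$
cards gives $MW=WD$, and grouping inclusion--exclusion by size gives $W^2=I$.
The saving comes from never forming those sums. For a single set of cards both
facts are immediate, and the answer arrives already in the form
\eqref{eq:main}. Neither the formula nor an eigenbasis has to be guessed.

\section{Conclusion and Future Work}

The Ces\`{a}ro power formula is inclusion--exclusion for the survivors of a
card game. Skipping rounds accounts for residual connections, and a large deck
accounts for the continuum profile. It would be interesting to know whether any
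attention kernel with a distance penalty has an equally simple description.

\section*{Limitations}

The argument uses the symmetry of a uniform shuffle, so it requires exactly
uniform attention and scalar mixing. We prove nothing about the score pathway,
positional encodings, training or retrieval accuracy, all of which are
discussed in \cite{chowdhury}. The bound \eqref{eq:limit} compares
distributions and is not an estimate for individual entries.

\appendix

\section{Proof of the Ces\`{a}ro Power Formula}
\label{app:deck}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a deck of $i$ distinct cards, one of which is the ace. In each round,
shuffle the remaining cards uniformly at random and discard all those below the
ace.

In a deck of $k$ cards the ace lands in each of the places $1,\dots,k$ from the
top with probability $1/k$, and its place is the new size of the deck. The size
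is thus a Markov chain with transition matrix $M$, and $(M^H)_{i,j}$ is the
probability that exactly $j$ cards survive $H$ rounds. This is $0$ if $j>i$.

Let $T$ be a set of $m$ cards that includes the ace. If all of $T$ is present
at the start of a round, then all of $T$ survives that round exactly when the
ace is the lowest card of $T$. This has probability $1/m$, whatever happened
earlier. Hence all of $T$ survives $H$ rounds with probability $m^{-H}$.

Now let $S$ be a set of $j$ cards that includes the ace, and let $\xi_c$ be the
indicator that card $c$ survives $H$ rounds. The probability that the set of
survivors is exactly $S$ is
\[
\E\Bigl[\prod_{c\in S}\xi_c\prod_{c\notin S}(1-\xi_c)\Bigr]
=\sum_{T\supseteq S}(-1)^{|T|-j}\,\E\Bigl[\prod_{c\in T}\xi_c\Bigr]
=\sum_{m=j}^{i}(-1)^{m-j}\binom{i-j}{m-j}m^{-H},
\]
since $S$ has $\binom{i-j}{m-j}$ supersets of size $m$. There are
$\binom{i-1}{j-1}$ choices of $S$, which gives \eqref{eq:main}.
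\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:residual}]
Since $I$ and $M$ commute, $N^H=\sum_{r=0}^Hw_rM^r$, and
Theorem~\ref{thm:main} gives \eqref{eq:res1}. For \eqref{eq:res2}, skip each
round of the game independently with probability $1-\alpha$. The deck size now
has transition matrix $N$, and the proof above applies with $1/m$ replaced by
$1-\alpha+\alpha/m$.
\end{proof}

\section{Derivation of the Continuum Kernels}
\label{app:continuum}

\begin{proof}[Proof of Theorem~\ref{thm:continuum}]
For $H=1$, \eqref{eq:kernel} is the definition of $\cM$. For $H\ge2$, write out
the $H$ nested averages and move the innermost variable $x$ to the outside:
\[
(\cM^Hh)(y)=\frac1y\int_0^y
\left[\int_{x<z_1<\dots<z_{H-1}<y}
\frac{dz_1\cdots dz_{H-1}}{z_1\cdots z_{H-1}}\right]h(x)\,dx .
\]
Fubini's theorem applies because $\cM^H|h|\le\sup|h|$. The integrand in
brackets is symmetric, and its integral over the whole cube $(x,y)^{H-1}$ is
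$(\ln(y/x))^{H-1}$. Each of the $(H-1)!$ orderings of the variables contributes
an equal share, and the bracket is one of these shares. This proves
\eqref{eq:kernel}. Equation~\eqref{eq:reskernel} follows from
$\cN^H=\sum_{r=0}^Hw_r\cM^r$.
\end{proof}

\section{The Integral Representation and the Large-Deck Limit}
\label{app:integral}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Play the game without skipping. Carry out each shuffle by giving all $i$ cards
fresh independent uniform labels in $(0,1)$ and sorting the remaining cards,
smallest label on top. Let $U_1,\dots,U_H$ be the labels of the ace, let
$X=U_1\cdots U_H$, and let $J$ be the final size of the deck. Iterating
$(\cM h)(y)=\E\,h(yU_1)$ gives $(\cM^Hh)(1)=\E\,h(X)$, so $X$ has density
$\rho_H$ by Theorem~\ref{thm:continuum}.

Any other card survives exactly when its label is smaller than that of the ace
in every round. Given $U_1,\dots,U_H$, these $i-1$ events are independent and
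each has probability $X$. So, given $X$, the variable $J-1$ is binomial with
parameters $i-1$ and $X$. Averaging over $X$ gives \eqref{eq:integral}.

Now take $i=L$. The mean and variance of the binomial distribution give
\[
\E\bigl[(J-LX)^2\mid X\bigr]=(L-1)X(1-X)+(1-X)^2\le L .
\]
For $1$-Lipschitz $h$, the Cauchy--Schwarz inequality therefore yields
\[
\Bigl|\sum_{j=1}^L(M^H)_{L,j}\,h(j/L)-(\cM^Hh)(1)\Bigr|
=\bigl|\E\,h(J/L)-\E\,h(X)\bigr|\le\E\,|J/L-X|\le L^{-1/2}.
\]
This holds with any $r\ge1$ in place of $H$, and for $r=0$ the left side is
zero. Averaging over $r$ with the weights $w_r$ proves \eqref{eq:limit}.
\end{proof}

\end{document}
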